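# The Price of Interpretation in Prediction-Powered Linear Regression: Minimax Regret for Every Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prediction-powered linear regression uses a black box and unlabeled data to fit a model that people can read. Averaging several such models helps prediction, but the average contains the covariates of all of them and may be too large to report. We study how much accuracy must be given up when the final model has to come from a prescribed list. For every covariance matrix, every list of $S$ candidate models and every list of reportable models, the minimax out-of-sample regret is governed by one quantity, the *optimism gap*, which generalizes Mallows' penalty. Our upper and lower bounds agree up to a factor $(\log\log S)^2$ and the usual additive cost of unconstrained aggregation. The upper bound is attained by averaging the candidates and then rounding the average, at random, to one reportable model. For any fixed problem we deduce that the regret is of order either $\nu^2$ or $\nu$, where $\nu$ is the prediction-powered noise level, and we give a necessary and sufficient condition for each. When at most $s$ of $p$ covariates may be reported and the benchmark uses $k$, the worst-case regret in high dimension is of order $\nu^2k\log(\mathrm ep/k)+\nu\{(2k-s)_+\log(\mathrm ep/k)\}^{1/2}$.

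## 1 Introduction

In many economic studies, covariates are recorded for a whole population while outcomes are measured on a small sample. A pre-trained algorithm can supply pseudo-labels, and the labeled sample can correct their bias. Xu, Yan and Zhang (2026) used this idea to fit linear predictors. Their PUMA procedure averages over models, power tuning parameters and algorithms, with the aim of balancing interpretation against prediction.

Their theory covers the prediction side of this balance. On the other side, it relies on the fact that an average of linear models is linear. Such an average, however, uses every covariate of every model that receives weight. A scorecard may have to fit on a short questionnaire, draw on a single data source, or avoid certain combinations of variables. Such restrictions raise three questions.

- **The size of the price.** For the covariates and the restriction at hand, how far must any reportable predictor fall short of the best candidate model?
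- **The method.** How can the benefit of model averaging be kept when the average itself cannot be reported?
- **The role of the black box.** Can accurate pseudo-labels remove the price, or do they only rescale it?

This paper answers these questions for an arbitrary covariance matrix and arbitrary lists of models.

### 1.1 Related Work

**Prediction-powered methods:** The rectified loss is due to Angelopoulos et al. (2023a,b). Gu, Kong and Xia (2026) combine several predictors to reduce variance. Su, Zhou and Huang (2026) and Zhou (2026) study minimax rates for regression assisted by a black box. These papers do not confine the fitted function to a list of models.

**Model averaging and aggregation:** Mallows averaging is asymptotically optimal under suitable conditions (Hansen, 2007; Peng, 2025). With no restriction on the output, $S$ models of dimension $d$ can be aggregated with regret of order $(d+\log S)/n$ (Leung and Barron, 2006; Rigollet and Tsybakov, 2011; Bellec, 2018). A mixture of two candidates already gives a fast rate (Audibert, 2007; Dai, Rigollet and Zhang, 2012; Liang, Rakhlin and Sridharan, 2015). Selecting one candidate can cost order $n^{-1/2}$ (Lee, Bartlett and Williamson, 1998; Juditsky, Rigollet and Tsybakov, 2008).

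The closest antecedents of our lower bound are Mendelson (2008) and Lecué and Mendelson (2010). They show that empirical risk minimization is slow near a target with several best approximations, and we borrow their device of moving the target toward one of these. Our bounds apply to all procedures and to any restriction between selection and free averaging.

**Relaxed sparsity:** Shalev-Shwartz, Srebro and Zhang (2010) and Liu and Barber (2020) allow extra covariates so that an efficient algorithm can match the best sparse fit. The obstacle there is computational. The one studied here remains with unlimited computation.

### 1.2 Our Contributions

- We bound the minimax regret above and below by the optimism gap, for every design and every pair of model lists (Theorem 1). To our knowledge, no design-by-design result of this kind was available, even without pseudo-labels.
- We give one procedure that attains the upper bound for every restriction. It averages the candidates and then draws one reportable model, with probabilities obtained from a convex program.
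- We show that a fixed problem admits only two rates, and we identify exactly when each occurs (Theorem 2).
- For a budget on the number of covariates, we find the worst-case regret up to constants, jointly in the budget, the sparsity and the dimension. For small budgets we also find its dependence on collinearity (Theorem 3).

### 1.3 Organization

Section 2 describes the problem and the procedure. Section 3 states the theorems, and Section 4 discusses their limits. All proofs are in Supplementary Material A–D.

## 2 Methodology

### 2.1 Framework and Objective

Let $Y$ be a response and $\mathbf X\in\mathbb R^p$ the interpretable covariates. Let $F$ be the pseudo-label produced by a pre-trained algorithm, which may use information beyond $\mathbf X$. We observe $n$ independent copies of $(\mathbf X,F,Y)$ and $N$ further independent copies of $(\mathbf X,F)$. Their empirical means are written $\mathbb P_n$ and $\widetilde{\mathbb P}_N$.

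We call $\Sigma=\mathbb E(\mathbf X\mathbf X^{\rm T})$ the *design*. Since we study each design separately, procedures may depend on $\Sigma$, as they can when a census of the covariates is available.

Let $\mathbb H$ be the space of linear predictors $v=\mathbf X^{\rm T}\theta$, with inner product $\langle v,v'\rangle=\mathbb E(vv')$. A model is a set $A\subseteq\{1,\dots,p\}$. Its covariates span a subspace $V_A\subseteq\mathbb H$, with orthogonal projection $P_A$. Two lists of models are given.

- The **candidate list** $\mathcal A$ sets the benchmark. Write $S=|\mathcal A|$ and $d=\max_{A\in\mathcal A}\dim V_A\ge1$.
- The **reportable list** $\mathcal B$ specifies what counts as interpretable. Each candidate is contained in some reportable model.

Taking $\mathcal B=\mathcal A$ gives model selection. Putting the full model in $\mathcal B$ permits any average, as in PUMA.

Let $R(v)=\mathbb E(Y-v)^2$ be the out-of-sample risk. The regret of a rule $\widehat v$ is
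$$
\operatorname{Reg}(\widehat v)=\mathbb E R(\widehat v)-\min_{A\in\mathcal A}\min_{v\in V_A}R(v).
$$
For $m,v\in\mathbb H$, define
$$
U(m,v)=2\langle m,v\rangle-\|v\|^2,\qquad
\Phi_{\mathcal A}(m)=\max_{A\in\mathcal A}\max_{v\in V_A}U(m,v)=\max_{A\in\mathcal A}\|P_Am\|^2,
$$
and define $\Phi_{\mathcal B}$ in the same way. Both functions are convex and homogeneous of degree two, and $\Phi_{\mathcal A}\le\Phi_{\mathcal B}$. If $\mu$ is the projection of $Y$ on $\mathbb H$, then $R(v)=\mathbb EY^2-U(\mu,v)$. Hence
$$
\operatorname{Reg}(\widehat v)=\Phi_{\mathcal A}(\mu)-\mathbb E\,U(\mu,\widehat v).
$$

We scale the response so that $\mathbb EY^2\le1$, and let $\tau\in[0,1]$ bound the root mean squared error of $F$. The *prediction-powered noise level* $\nu$ is given by
$$
\nu^2=\frac{\tau^2}{n}+\frac1N .
$$
With $\xi$ a standard Gaussian vector in $\mathbb H$, the **optimism gap** is
$$
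\omega(\nu)=\sup_{\|m\|\le1}\big\{\mathbb E\,\Phi_{\mathcal A}(m+\nu\xi)-\Phi_{\mathcal B}(m)\big\}.
$$
The first term is the variation that the best candidate *appears* to explain when the signal $m$ is seen with noise. The second is the variation that the best reportable model *really* explains. For a single model, $\omega(\nu)=\nu^2d$. This is half the penalty of Mallows (1973) per observation, with $\nu^2$ in place of $\sigma^2/n$.

### 2.2 Candidate Models and Estimation

The procedure has two stages. The first starts from the rectified estimate $\widehat\mu\in\mathbb H$, defined by
$$
\langle\widehat\mu,v\rangle=\widetilde{\mathbb P}_N(Fv)+\mathbb P_n\{(Y-F)v\},\qquad v\in\mathbb H .
$$
It is unbiased for $\mu$. For $x\in\mathbb H$, let $v^\circ(x)=P_Ax$, where $A$ is the first candidate that maximizes $\|P_Ax\|$.

Let $c_\kappa\ge1$ be the constant in Lemma 1 below. It depends only on the tail parameter $\kappa$ of Condition 1. Take independent variables $\xi,J,\Lambda_1,\Lambda_2,\dots$ with
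$$
\Pr(J=j)=2^{-j-1}\quad(j\ge0),\qquad \Pr(\Lambda_i>x)=(c_\kappa/x)^2\quad(x\ge c_\kappa),
$$
and set $\Xi=\nu(\Lambda_1+\dots+\Lambda_J)^{1/2}\xi$.

**Stage I (averaging).** Compute
$$
\bar v=\mathbb E_\Xi\,v^\circ(\widehat\mu+\Xi).
$$

Thus $\bar v$ averages the candidate fits selected under artificial noise. Averaging over perturbed responses is an idea of Breiman (2000), and its reading as the gradient of a smoothed maximum is familiar from online learning (Abernethy et al., 2014). The geometric law of $J$ is what our proof needs: it makes the smoothing offset the estimation error exactly.

### 2.3 Weight Selection Criterion

The average $\bar v$ need not be reportable.

**Stage II (rounding).** Choose $z_B\in V_B$, for $B\in\mathcal B$, to minimize the convex criterion
$$
\mathcal C(z)=\Big(\sum_B\|z_B\|\Big)^2+2\Big\|\sum_Bz_B-\bar v\Big\|,
$$
taking the minimizer of smallest norm. Put $\widehat w_B=\|z_B\|/\sum_{B'}\|z_{B'}\|$. Draw one model $B$ with probability $\widehat w_B$, and report
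$$
\widehat v_{\rm AR}=z_B/\widehat w_B .
$$
If all $z_B$ vanish, report zero.

The first term of $\mathcal C$ is the square of the latent group norm of Jacob, Obozinski and Vert (2009). Here it equals $\|\widehat v_{\rm AR}\|^2$. The weights lie in a simplex, as in model averaging, but they serve as sampling probabilities.

## 3 Theoretical Guarantees

Write $\|Z\|_{\psi_2}=\inf\{a>0:\mathbb E\exp(Z^2/a^2)\le2\}$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $\kappa$, and $\asymp$ means equality up to such constants.

### 3.1 Minimax Regret for Every Design

**Condition 1.** (i) $\mathbb E(\mathbf X\mathbf X^{\rm T})=\Sigma$, $\mathbb EY^2\le1$ and $\mathbb E(Y-F)^2\le\tau^2$. (ii) For a fixed $\kappa\ge2$, we have $\|Y\|_{\psi_2}\le\kappa$, $\|Y-F\|_{\psi_2}\le\kappa\tau$, and $\|v\|_{\psi_2}\le\kappa\|v\|$ for all $v\in\mathbb H$.

**Condition 2.** $N\ge n\ge(d+\log S)\log(\mathrm en)$.

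Condition 1 allows a nonlinear regression function, heteroskedastic errors, biased pseudo-labels and a singular design. Condition 2 allows almost exponentially many candidates, and it restricts neither $p$ nor $\mathcal B$.

The minimax regret is
$$
\mathcal R=\inf_{\widehat v}\sup_P\operatorname{Reg}(\widehat v).
$$
The infimum is over all rules, possibly randomized, with values in $\bigcup_{B\in\mathcal B}V_B$. The supremum is over all laws of $(\mathbf X,F,Y)$ that satisfy Condition 1.

**Theorem 1.** *Let $\Sigma$, $\mathcal A$ and $\mathcal B$ be arbitrary, and suppose Condition 2 holds. Put $L=\log\log(16S)$. Then*
$$
\mathcal R\le\sup_P\operatorname{Reg}(\widehat v_{\rm AR})\le C\,\omega(\nu).\tag{1}
$$
*Conversely, $\mathcal R\ge c\nu^2d$ and*
$$
\omega(\nu)\le C\big(L^2\,\mathcal R+\nu^2\log S\big).\tag{2}
$$

The constants do not depend on the design or on either list. If $S$ is bounded, then $\mathcal R$ and $\omega(\nu)$ have the same order, uniformly over all designs and dimensions. If $\log S\le d$, the additive term in (2) can be dropped. In general, that term is the usual cost of aggregating $S$ models without any restriction. So whenever interpretation costs substantially more than aggregation, the optimism gap gives its price to within a factor of order $L^2$.

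The pseudo-labels and both sample sizes enter only through $\nu$. A better algorithm, or a better rescaling of its output, lowers $\tau$. The function $\omega$ is determined by the design and the two lists.

**Remark 1 (selection).** When $\mathcal B=\mathcal A$, the plain selection rule $v^\circ(\widehat\mu)$ also satisfies (1). Up to the slack in (2), it is therefore minimax among rules that report one candidate, for every design.

### 3.2 Two Possible Rates

Now hold $\Sigma$, $\mathcal A$ and $\mathcal B$ fixed. An *unbroken tie* consists of a signal $m\in\mathbb H$ and candidates $A,A'$ such that
$$
P_Am\ne P_{A'}m\qquad\text{and}\qquad\|P_Am\|^2=\|P_{A'}m\|^2=\Phi_{\mathcal B}(m).
$$
That is, two candidates make different predictions of equal quality, and no reportable model improves on them.

**Theorem 2.** *Under Condition 2, $\mathcal R\asymp\nu$ if an unbroken tie exists, and $\mathcal R\asymp\nu^2$ otherwise. Here the constants may also depend on $\Sigma$, $\mathcal A$ and $\mathcal B$.*

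No intermediate rate occurs. Nested candidates have no unbroken tie, because $\|P_{A'}m\|^2-\|P_Am\|^2=\|P_{A'}m-P_Am\|^2$ when $A\subseteq A'$. This covers the lists in the experiments of Xu, Yan and Zhang (2026). In contrast, selecting one of two non-proportional covariates always admits an unbroken tie.

Suppose that every candidate remains reportable after any one covariate is added. A candidate that cannot be improved then has a residual orthogonal to all covariates, so $P_Am=m$. Thus one spare covariate gives the fast rate for each fixed design. The next result shows how far this is from holding uniformly.

### 3.3 Budgets on the Number of Covariates

Let $\mathcal A$ contain all models of size $k$, and $\mathcal B$ all models of size $s$, where $1\le k\le s\le p$. Put
$$
t=(2k-s)_+,\qquad \ell=\log(\mathrm ep/k),\qquad \varepsilon_j=\nu\sqrt{j\ell}.
$$
For $\rho\in[0,1/2]$, consider designs with unit diagonal whose principal submatrices of order at most $2k$ have all eigenvalues at least $\rho$. Let $\mathcal R^*_\rho$ be the supremum of $\mathcal R$ over these designs. The value $\rho=0$ allows arbitrary collinearity.

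**Theorem 3.** *Suppose $N\ge n\ge2k\ell\log(\mathrm en)$. There are absolute constants $C_0,\gamma_0>0$ for which the following hold.*

*(i) For all $s$ and $\rho$,*
$$
\mathcal R^*_\rho\le C\Big[\varepsilon_k^2+\min\Big\{\varepsilon_t,\ \frac{t}{(s-k)\rho}\,\varepsilon_t^2\Big\}\Big].
$$
*The minimum is zero if $t=0$. A positive number divided by zero is read as $\infty$.*

*(ii) If $p\ge k\{\mathrm ek/(t\vee1)\}^{C_0}$, then*
$$
\mathcal R_0^*\asymp\nu^2k\log(\mathrm ep/k)+\nu\sqrt{(2k-s)_+\log(\mathrm ep/k)} .
$$

*(iii) If $p\ge C_0k$ and $s\le(1+\gamma_0)k$, then for every $\rho$,*
$$
\mathcal R^*_\rho\asymp\min\Big\{\varepsilon_k,\ \frac{k}{(s-k)\rho}\,\varepsilon_k^2\Big\}.
$$

At $s=k$ and $s\ge2k$, part (ii) has the familiar slow and fast forms for selection and for two-model mixtures. Between them, the effective dimension of the slow term is the shortfall $2k-s$. Part (iii) shows that spare covariates and good conditioning are exchangeable: only the product $(s-k)\rho$ matters.

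## 4 Discussion

The optimism gap turns the balance between interpretation and prediction into a quantity that depends on the covariates, the model lists and the noise level. It can be examined before the outcomes are analyzed.

Several questions remain open. We have not removed the factor $L^2$ or the additive term in (2), although neither affects Theorems 2 and 3. The procedure uses $\Sigma$, $\tau$ and $\kappa$, and its guarantee is in expectation over the data and the rounding. Adaptive and high-probability versions would be useful. Its computation enumerates both lists. Finally, the constants in Theorem 3 are far from optimized, and we do not know whether the dependence on $\rho$ in part (i) is sharp when $(1+\gamma_0)k<s<2k$.

## Supplementary Material

For a finite set $T\subset\mathbb H$, let $\mathsf w(T)=\mathbb E\max_{v\in T}\langle\xi,v\rangle$, with $\mathsf w(\emptyset)=0$. We use four standard facts (Adler and Taylor, 2007; Tsybakov, 2009; Boucheron, Lugosi and Massart, 2013).

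**(F1) Sudakov–Fernique.** If Gaussian vectors $G,G'$ have the same mean vector and $\operatorname{Var}(G_i-G_j)\le\operatorname{Var}(G'_i-G'_j)$ for all $i,j$, then $\mathbb E\max_i G_i\le\mathbb E\max_i G'_i$. This extends to separable processes by monotone convergence.

**(F2) Bernstein.** If $\mathbb E|Q|^r\le r!\,\sigma^2a^{r-2}/2$ for all integers $r\ge2$, then $\mathbb P_nQ\le\mathbb EQ+\sigma\sqrt{2y/n}+ay/n$ with probability at least $1-\mathrm e^{-y}$.

**(F3) Gaussian maxima.** Let $T$ have diameter $\Delta$, and let $N_j$ be its covering number at radius $2^{-j}\Delta$. Then
$$
\Delta/\sqrt{2\pi}\le\mathsf w(T)\le\Delta\sqrt{2\log|T|},\qquad \mathsf w(T)\le C\sum_{j\ge1}2^{-j}\Delta\sqrt{\log N_j}.
$$
For $v_*\in T$, the variable $\max_{v\in T}\langle\xi,v-v_*\rangle$ exceeds $\mathsf w(T)+y\Delta$ with probability at most $\mathrm e^{-y^2/2}$.

**(F4) Testing.** If $M\ge2$ laws have pairwise Kullback–Leibler divergences at most $(\log M)/4$, then every test errs with probability at least $1/4$ under one of them. This follows from Fano's inequality for $M\ge4$ and Pinsker's inequality for $M\le3$.

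### A. Proof of the Upper Bound in Theorem 1

Write $\Phi=\Phi_{\mathcal A}$ and $Z=\widehat\mu-\mu$. Define the smoothing operator
$$
\mathcal K\phi(x)=\mathbb E\,\phi(x+\nu\sqrt{\Lambda_1}\,\xi).
$$

**Lemma 1.** *The constant $c_\kappa$ can be chosen so that $\mathbb E\,\Phi(x+2Z)\le\mathcal K\Phi(x)$ for all $x\in\mathbb H$.*

*Proof.* Write $\widehat\mu=\sum_{i=1}^{n+N}b_i$, with one independent term for each observation. Let $g_i$ be independent standard normal variables with signs $\epsilon_i$. Since $\Phi$ is convex, symmetrization and the identity $\mathbb E(g_i\mid\epsilon_i)=\sqrt{2/\pi}\,\epsilon_i$ give
$$
\mathbb E\,\Phi(x+2Z)\le\mathbb E\,\Phi\Big(x+4\sum_i\epsilon_ib_i\Big)\le\mathbb E\,\Phi\Big(x+\sqrt{8\pi}\sum_ig_ib_i\Big).
$$
Let $\Lambda$ be the smallest number such that
$$
8\pi\Big[\frac1n\mathbb P_n\{(Y-F)^2h^2\}+\frac1N\widetilde{\mathbb P}_N(F^2h^2)\Big]\le\Lambda\nu^2\|h\|^2
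$$
for all $h\in V_A+V_{A'}$ and all $A,A'\in\mathcal A$.

We have $\Phi(x+y)=\sup_v\{U(x,v)+2\langle y,v\rangle\}$, with $v$ ranging over $\bigcup_AV_A$. Applying (F1) conditionally on the data therefore gives
$$
\mathbb E\,\Phi(x+2Z)\le\mathbb E\,\Phi(x+\nu\sqrt\Lambda\,\xi).
$$
By convexity, $\mathbb E\,\Phi(x+a\xi)$ is nondecreasing in $a\ge0$. It is thus enough to show that $\mathbb E\Lambda^2\le c_\kappa^2$, since Markov's inequality then makes $\Lambda$ stochastically smaller than $\Lambda_1$.

Let $G=(Y-F)^2/\tau^2$, with $G=0$ if $\tau=0$. Fix $u\ge1$ and put $G_0=\kappa^2(\log n+u)$. All $n$ sample values of $G$ are at most $G_0$ with probability at least $1-2\mathrm e^{-u}$. For $\|h\|=1$, the variable $Q=G\,\mathbb I(G\le G_0)h^2$ satisfies $\mathbb EQ\le C$ and
$$
\mathbb EQ^r\le G_0^{r-2}(\mathbb EG^4)^{1/2}(\mathbb Eh^{4r})^{1/2}\le r!\,C^rG_0^{r-2}.
$$

Take a $1/4$-net of the unit sphere of each $V_A+V_{A'}$. These nets have at most $S^29^{2d}$ points in total. The supremum of a nonnegative quadratic form on a sphere is at most twice its maximum on the net. Apply (F2) with $y=\log(S^29^{2d})+u$. By Condition 2, with probability at least $1-3\mathrm e^{-u}$,
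$$
\sup_h\mathbb P_n(Gh^2)\le C\big(1+\sqrt{y/n}+G_0y/n\big)\le Cu^2 .
$$
The same argument applies to the unlabeled sample with $G=F^2/4$, because $\|F\|_{\psi_2}\le2\kappa$ and $N/\log(\mathrm eN)\ge n/\log(\mathrm en)$. Hence $\Pr(\Lambda>Cu^2)\le6\mathrm e^{-u}$, which bounds $\mathbb E\Lambda^2$. ∎

*Proof of (1).* Define
$$
\Psi(x)=\mathbb E\,\Phi(x+\Xi)=\sum_{j\ge0}2^{-j-1}\mathcal K^j\Phi(x).
$$
This function is finite and convex. The series telescopes:
$$
2\Psi-\mathcal K\Psi=\Phi.\tag{A.1}
$$

*Step 1: averaging.* Let
$$
\Theta(m)=\mathbb E_\Xi\,U\big(m+\Xi,\ v^\circ(\widehat\mu+\Xi)\big).
$$
Then $\Theta$ is affine with gradient $2\bar v$. It satisfies $\Theta\le\Psi$ everywhere and $\Theta(\widehat\mu)=\Psi(\widehat\mu)$. Consequently,
$$
\Theta(\mu)=2\Theta(\mu+Z)-\Theta(\mu+2Z)\ge2\Psi(\mu+Z)-\Psi(\mu+2Z).
$$
Jensen's inequality gives $\mathbb E\Psi(\mu+Z)\ge\Psi(\mu)$. Lemma 1, applied at $x=\mu+\Xi$, gives $\mathbb E\Psi(\mu+2Z)\le\mathcal K\Psi(\mu)$. By (A.1),
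$$
\mathbb E\,\Theta(\mu)\ge\Phi(\mu).\tag{A.2}
$$

*Step 2: rounding.* For every $m$,
$$
\sup_z\Big\{2\sum_B\langle m,z_B\rangle-\Big(\sum_B\|z_B\|\Big)^2\Big\}=\max_B\|P_Bm\|^2=\Phi_{\mathcal B}(m).
$$
Write the last norm in $\mathcal C$ as a maximum over the unit ball. The resulting function is convex in $z$ and affine in $m$, and the ball is compact. The minimax theorem gives
$$
\min_z\mathcal C(z)=\max_{\|m\|\le1}\{2\langle m,\bar v\rangle-\Phi_{\mathcal B}(m)\}.
$$
Given the data, $\widehat v_{\rm AR}$ has mean $\sum_Bz_B$ and norm $\sum_B\|z_B\|$. Since $\|\mu\|\le1$,
$$
\begin{aligned}
\mathbb E\{U(\mu,\widehat v_{\rm AR})\mid\text{data}\}
&\ge2\langle\mu,\bar v\rangle-\min_z\mathcal C(z)\\
&=\Theta(\mu)-\max_{\|m\|\le1}\{\Theta(m)-\Phi_{\mathcal B}(m)\}\\
&\ge\Theta(\mu)-\max_{\|m\|\le1}\{\Psi(m)-\Phi_{\mathcal B}(m)\}.
\end{aligned}
$$
Together with (A.2), this yields
$$
\operatorname{Reg}(\widehat v_{\rm AR})\le\mathbb E\,\omega\big(\nu\sqrt{\Lambda_1+\dots+\Lambda_J}\big).
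$$

*Step 3: scaling.* The function $\omega$ is nonnegative and nondecreasing. For $a\ge1$, replacing $m$ by $m/a$ and using homogeneity shows that $\omega(a\nu)\le a^2\omega(\nu)$. Since $\mathbb EJ=1$ and $\mathbb E\Lambda_1=2c_\kappa$, the regret is at most $(1+2c_\kappa)\omega(\nu)$. ∎

For Remark 1, the affine function $U(\cdot,v^\circ(\widehat\mu))$ lies below $\Phi$ and touches it at $\widehat\mu$. The argument of Step 1 gives $\mathbb E\,U(\mu,v^\circ(\widehat\mu))\ge2\Phi(\mu)-\mathcal K\Phi(\mu)$. When $\mathcal B=\mathcal A$, the regret is therefore at most $\mathcal K\Phi(\mu)-\Phi(\mu)\le2c_\kappa\omega(\nu)$.

### B. Proof of the Lower Bounds in Theorem 1

**Lemma 2 (near ties).** *Let $m,v_1,\dots,v_M$ lie in the unit ball of $\mathbb H$, with $v_u\in\bigcup_{A\in\mathcal A}V_A$ and $2\le M\le\mathrm e^n$. Suppose that, for some $\delta>0$, $\chi\ge1$ and $g\ge0$,*
$$
\delta\le\|v_u-v_{u'}\|\le\chi\delta\quad(u\ne u'),\qquad U(m,v_u)\ge\Phi_{\mathcal B}(m)-g .
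$$
*Put $\beta=\nu\sqrt{\log M}$. Then*
$$
\mathcal R\ge c\chi^{-2}\min\big\{\delta^2,\ \beta\delta,\ \beta^2\max(1,\delta^2/g)\big\}.
$$

*Proof.* Set
$$
b=\min\Big\{1,\max\Big(\frac{32g}{\delta^2},\frac\beta\delta\Big)\Big\},\qquad a=\min\Big\{\frac12,\frac{\beta}{6\chi b\delta}\Big\},\qquad\mu_u=a\{(1-b)m+bv_u\}.
$$
Then $\|\mu_u\|\le1/2$ and $\|\mu_u-\mu_{u'}\|\le\beta/6$. Let $\mathbf X\sim\mathcal N(0,\Sigma)$, and let $\epsilon$ be an independent standard normal variable. We define the $u$th law in two cases.

- If $\tau^2/n\ge1/N$, take $F=\mu_1$ and $Y=\mu_u+\tau\epsilon/2$. Here $\nu^2\le2\tau^2/n$, so $\mathbb E(Y-F)^2\le\beta^2/36+\tau^2/4\le\tau^2$. The divergence between two laws of the full data is at most $2n(\beta/6)^2/\tau^2$.
- Otherwise take $Y=F=\mu_u+\epsilon/2$. Here $\nu^2\le2/N$, and the divergence is at most $2(n+N)(\beta/6)^2$.

In both cases Condition 1 holds, and the divergences are at most $(\log M)/4$.

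Write the output of an arbitrary rule as $av$, so that $v$ is also reportable. Since $U$ is affine in its first argument,
$$
\begin{aligned}
\Phi_{\mathcal A}(\mu_u)-U(\mu_u,av)&\ge U(\mu_u,av_u)-U(\mu_u,av)\\
&=a^2\big[(1-b)\{U(m,v_u)-U(m,v)\}+b\|v-v_u\|^2\big]\\
&\ge a^2\big[b\|v-v_u\|^2-(1-b)g\big].
\end{aligned}
$$
Apply (F4) to the test that picks the $v_u$ nearest to $v$. Under some law $u$, we get $\mathbb E\|v-v_u\|^2\ge\delta^2/16$. The choice of $b$ ensures that $(1-b)g\le b\delta^2/32$. Hence
$$
\mathcal R\ge a^2b\delta^2/32\ge c\chi^{-2}\min(b\delta^2,\beta^2/b).
$$
Substituting the value of $b$ proves the lemma. ∎

For $\|m\|\le1$, write
$$
v_A=P_Am,\qquad g_A=\Phi_{\mathcal B}(m)-\|v_A\|^2\ge0,\qquad T_r(m)=\{v_A:A\in\mathcal A,\ g_A\le r\}.
$$

**Lemma 3 (peeling).** *Let $\eta>0$. If $\nu\,\mathsf w(T_r(m))\le\sqrt{r\eta}$ for all $\|m\|\le1$ and $r\ge\eta$, then $\omega(\nu)\le C\{\eta+\nu^2(d+\log S)\}$.*

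*Proof.* The bound $\mathbb E\exp(\|P_A\xi\|^2/4)\le2^{d/2}$ implies $\mathbb E\max_A\|P_A\xi\|^2\le4(d+\log S)$. Expanding $\|P_A(m+\nu\xi)\|^2$ then gives
$$
\mathbb E\,\Phi_{\mathcal A}(m+\nu\xi)-\Phi_{\mathcal B}(m)\le\mathbb E\max_A\{2\nu\langle\xi,v_A\rangle-g_A\}+4\nu^2(d+\log S).\tag{B.1}
$$
Let $v_*$ be a fit $v_A$ with the smallest $g_A$. It belongs to every nonempty $T_r(m)$. Put $W_r=\max_{v\in T_r(m)}2\nu\langle\xi,v-v_*\rangle\ge0$, with $W_r=0$ for an empty set. By (F3), $\mathbb EW_r^4\le Cr^2\eta^2$ for $r\ge\eta$.

Let $r_j=2^j\eta$. Since $\langle\xi,v_*\rangle$ has mean zero, the expected maximum in (B.1) is at most
$$
\mathbb EW_\eta+\sum_{j\ge1}\mathbb E(W_{r_j}-r_j/2)_+\le2\eta+\sum_{j\ge1}\frac{8\,\mathbb EW_{r_j}^4}{r_j^3}\le C\eta .\qquad∎
$$

The next lemma uses the usual comparison of local and global entropy (Yang and Barron, 1999).

**Lemma 4 (one scale).** *If $2\le|T|\le S$, then $T$ contains $M\ge2$ points with pairwise distances in $[\delta,4\delta]$, for some $\delta>0$ such that $\mathsf w(T)\le CL\,\delta\sqrt{\log M}$.*

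*Proof.* Let $\Delta$ be the diameter of $T$, and put $\delta_j=2^{-j}\Delta$ for $j\ge0$. Let $M_j$ be the largest size of a subset with pairwise distances in $[\delta_j,4\delta_j]$. Put $\sigma=\max_j\delta_j\sqrt{\log M_j}$, and note that $\sigma\ge\Delta\sqrt{\log2}$.

The part of $T$ in a ball of radius $2\delta_j$ is covered by at most $M_j$ balls of radius $\delta_j$. Thus $N_j\le M_1\cdots M_j$, and $\sqrt{\log N_j}\le\sum_{i\le j}\sigma/\delta_i\le2\sigma/\delta_j$. By (F3),
$$
\mathsf w(T)\le C\sum_{j\ge1}\min\big(2\sigma,\ 2^{-j}\Delta\sqrt{\log S}\big)\le CL\sigma .\qquad∎
$$

*Completion of the proof.* The unit ball of a $d$-dimensional candidate space contains $2^d$ points at mutual distance at least $1/2$. Apply Lemma 2 with $m=0$, $g=1$ and $\chi=4$. Since $\nu^2d\le2$, this gives $\mathcal R\ge c\nu^2d$.

Next, let $T_r(m)$ have at least two points; otherwise its width is zero. Apply Lemma 2 with $g=r$ to the points from Lemma 4. We get $\min(\delta^2,\beta\delta,\beta^2\delta^2/r)\le C\mathcal R$, where $\beta\le\nu\sqrt{\log S}$. Therefore
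$$
\nu\,\mathsf w(T_r(m))\le CL\beta\delta\le CL\big(\nu\sqrt{\mathcal R\log S}+\mathcal R+\sqrt{r\mathcal R}\big).
$$
Put $\eta_0=L^2\mathcal R+\nu^2\log S$. For $r\ge\eta_0$, the right side is at most $C\sqrt{r\eta_0}$. Lemma 3 applies with $\eta=C'\eta_0$. Together with $\nu^2d\le C\mathcal R$, it gives (2). ∎

### C. Proof of Theorem 2

**Lemma 5.** *Let $\mathcal V$ be a finite family of subspaces of $\mathbb H$ that includes $V_1$ and $V_2$. Put*
$$
g_{\mathcal V}(m)=2\max_{V\in\mathcal V}\|P_Vm\|^2-\|P_{V_1}m\|^2-\|P_{V_2}m\|^2,\qquad f(m)=\|P_{V_1}m-P_{V_2}m\|^2 .
$$
*If $f$ vanishes wherever $g_{\mathcal V}$ does, then $f\le C_{\mathcal V}\,g_{\mathcal V}$ for some finite $C_{\mathcal V}$.*

*Proof.* We use induction on $|\mathcal V|$. Let $\mathcal N$ be the subspace of vectors that have the same projection on all members of $\mathcal V$. Both functions are continuous, homogeneous of degree two and invariant under translation by $\mathcal N$. If $g_{\mathcal V}>0$ on the unit sphere of $\mathcal N^\perp$, compactness gives the claim.

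Otherwise $g_{\mathcal V}(m_0)=0$ for some $m_0\notin\mathcal N$. By hypothesis, $P_{V_1}m_0=P_{V_2}m_0$. Call this point $x$; it is a nearest point to $m_0$ in $\bigcup_{V\in\mathcal V}V$. The family $\mathcal V'=\{V\in\mathcal V:P_Vm_0=x\}$ includes $V_1$ and $V_2$, and it is strictly smaller than $\mathcal V$. In particular, this case cannot occur when $\mathcal V=\{V_1,V_2\}$.

No member $V$ outside $\mathcal V'$ contains $x$, for then $x$ would be its nearest point to $m_0$. So $\|P_Vx\|<\|x\|$ outside $\mathcal V'$, whereas $P_Vx=x$ on $\mathcal V'$. For every $h$ and all small $\epsilon>0$, it follows that
$$
g_{\mathcal V}(x+\epsilon h)=\epsilon^2g_{\mathcal V'}(h),\qquad f(x+\epsilon h)=\epsilon^2f(h).
$$
Hence $\mathcal V'$ satisfies the hypothesis. By induction, $f\le C_{\mathcal V'}g_{\mathcal V'}\le C_{\mathcal V'}g_{\mathcal V}$. ∎

*Proof of Theorem 2.* Constants here may depend on $\Sigma$, $\mathcal A$ and $\mathcal B$. Note that $\nu\le\sqrt2$.

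If an unbroken tie exists, scale it so that $\|m\|=1$. Lemma 2 with $M=2$ and $g=0$ gives $\mathcal R\ge c\nu$. By (B.1) and (F3), $\omega(\nu)\le C\nu$, so (1) gives the matching upper bound.

If there is none, apply Lemma 5 to each pair of candidates, with $\mathcal V$ consisting of $V_A$, $V_{A'}$ and all reportable spaces. This gives $\|v_A-v_{A'}\|^2\le C(g_A+g_{A'})$, and hence $\mathsf w(T_r(m))\le C\sqrt r$. Lemma 3 yields $\omega(\nu)\le C\nu^2$. Theorem 1 now gives $\mathcal R\asymp\nu^2$. ∎

### D. Proof of Theorem 3

Here $d\le k$ and $\log S\le k\ell$. So Condition 2 holds, and $\varepsilon_k\le1$.

#### D.1 The upper bound

Put $b=s-k$ and $\Gamma=1+2t/(b\rho)$, with $\Gamma=1$ if $t=0$. Fix $m$ and two candidates $A,A'$. Let $h=P_{A\cup A'}m-v_A$.

If $|A\cap A'|\ge t$, then $|A\cup A'|\le s$, and so $\|h\|^2\le g_A$. We claim that, whenever $\Gamma<\infty$, every pair satisfies
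$$
\|h\|^2\le\Gamma g_A.\tag{D.1}
$$
We use Maurey's sampling argument (Pisier, 1981). We may assume that $l=|A'\setminus A|>b\ge1$. Since $h\perp V_A$, we can write $h=\sum_{j\in A'\setminus A}h_j$, where $h_j=\theta_j(I-P_A)X_j$ and $\theta$ is the coefficient vector of $h$. The eigenvalue condition gives $\sum_j\|h_j\|^2\le\|h\|^2/\rho$.

Draw a uniform subset of $A'\setminus A$ of size $b$, and let $\widetilde h$ be $l/b$ times the sum of the corresponding $h_j$. Then $\mathbb E\widetilde h=h$, and
$$
\mathbb E\|\widetilde h\|^2=\frac{l(b-1)}{b(l-1)}\|h\|^2+\frac{l(l-b)}{b(l-1)}\sum_j\|h_j\|^2\le\Gamma\|h\|^2 .
$$
The predictor $v_A+\widetilde h/\Gamma$ is reportable, and $\langle m-v_A,h\rangle=\|h\|^2$. Hence
$$
\Phi_{\mathcal B}(m)\ge\mathbb E\,U(m,v_A+\widetilde h/\Gamma)\ge\|v_A\|^2+\|h\|^2/\Gamma,
$$
which proves (D.1). It follows that $T_r(m)$ has diameter at most $2\min(1,\sqrt{\Gamma r})$.

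Among the candidates with $g_A\le r$, take a maximal family whose pairwise intersections have fewer than $t$ elements. Each set of size $t$ lies in at most one member, so the family has at most $\binom pt/\binom kt\le\mathrm e^{t\ell}$ members. Every candidate with $g_A\le r$ shares at least $t$ covariates with some member, so their fits are within $2\sqrt r$. By (F3),
$$
\nu\,\mathsf w(T_r(m))\le C\big\{\varepsilon_t\min(1,\sqrt{\Gamma r})+\varepsilon_k\sqrt r\big\}.
$$
Lemma 3 applies with $\eta=C\{\varepsilon_k^2+\min(\varepsilon_t,\Gamma\varepsilon_t^2)\}$. With (1), this proves part (i). ∎

#### D.2 Perfect matchings that cannot be improved

The lower bounds need exponentially many tied models, none of which can be beaten by adding a few covariates. We obtain them from perfect matchings in a hypergraph. Related constructions of real subspaces with many well-separated sparse vectors appear in hardness of approximation (Bhattiprolu et al., 2025).

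**Lemma 6.** *There are absolute constants $q_0\in\mathbb N$ and $\gamma\in(0,1)$ with the following property. For all integers $K\ge1$ and $q\ge q_0$, there is a hypergraph with $D=\lfloor\frac12\log q\rfloor$ parts of $K$ vertices each. Every edge has one vertex in each part, exactly $q$ edges pass through each vertex of the first part, and*

*(a) any $j\le\gamma K$ edges cover at least $3Dj/4$ vertices;*

*(b) there are at least $q^{K/4}$ perfect matchings, and the symmetric difference of any two has more than $\gamma K$ edges.*

*Proof.* Take $q_0=\lceil\mathrm e^{32}\rceil$, so that $D\ge16$, and take $\gamma=\mathrm e^{-80}$. Attach $q$ labeled edges to each vertex of the first part, and choose their other vertices independently and uniformly. The expected number of perfect matchings is
$$
q^K(K!/K^K)^{D-1}\ge q^K\mathrm e^{-KD}\ge q^{K/2}.
$$

Fix one edge at each vertex of the first part, and condition on these edges forming a perfect matching. Given a set of $j$ edges, reveal its members in the matching first; they are disjoint. Then reveal the remaining random vertices one at a time. Each repeats an earlier vertex with conditional probability at most $j/K$.

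The first part accounts for at most $j\le Dj/8$ repeats. A violation of (a) therefore needs more than $Dj/8$ random repeats. The conditional probability that (a) fails is at most
$$
\sum_{1\le j\le\gamma K}\Big(\frac{\mathrm eqK}{j}\Big)^j2^{Dj}\Big(\frac jK\Big)^{Dj/8}\le\sum_{j\ge1}\big(\mathrm e^{4D}\gamma^{D/16}\big)^j<\frac12 .
$$
So the number of perfect matchings, multiplied by the indicator of (a), has expectation at least $q^{K/2}/2\ge q^{K/4}$. Some hypergraph thus satisfies (a) and has that many matchings.

Finally, a symmetric difference of two perfect matchings that has $j\ge1$ edges covers exactly $Dj/2$ vertices. By (a), $j>\gamma K$. ∎

Let $\mathbf H$ be the vertex–edge incidence matrix of this hypergraph.

**Lemma 7.** *Let $0\le b\le\gamma K/8$. Let $z$ be a real vector indexed by edges, with $\sum_ez_e=K$ and at most $K+b$ nonzero entries. Put $\Pi=\|\mathbf Hz-\mathbf 1\|^2/D$. Then, with $C_1=8/\gamma$,*
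$$
K-\|z\|^2\le C_1\sqrt{\Pi(b+\Pi)} .
$$

*Proof.* The claim is immediate if $\Pi>\gamma K/8$. So assume that $b'=b+\Pi\le\gamma K/4$, and discard the edges with $z_e=0$. For a vertex $x$, let $d_x$ be its degree and put $r_x=(\mathbf Hz)_x-1$. Then $\sum_xr_x=0$ and $\sum_xr_x^2=D\Pi$.

At most $D\Pi$ vertices have degree zero, and $\sum_x(d_x-1)\le Db$. Hence $\sum_x(d_x-1)_+\le Db'$. Call a vertex *crowded* if $d_x\ge2$. There are at most $Db'$ crowded vertices, and their degrees sum to at most $2Db'$.

Call an edge *anchored* if at least $D/2$ of its vertices have degree one, and *loose* otherwise. There are at most $4b'\le\gamma K$ loose edges. At a vertex of degree one, $z_e-1=r_x$. Thus $\sum_{e\text{ anchored}}(z_e-1)^2\le2\Pi$.

Let $\mathcal X$ be the set of vertices that are crowded or lie on a loose edge, so that $|\mathcal X|\le5Db'$. Put
$$
a_x=|r_x|+\sum_{e\ni x,\ e\text{ anchored}}|z_e-1|.
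$$
Anchored edges meet $\mathcal X$ only at crowded vertices. By the Cauchy–Schwarz inequality,
$$
\sum_{x\in\mathcal X}a_x\le\sqrt{5Db'\cdot D\Pi}+\sqrt{2Db'\cdot2D\Pi}\le5D\sqrt{b'\Pi}.\tag{D.2}
$$

We now apply the expander argument of Berinde et al. (2008) modulo one. Let $\phi_e$ be the distance from $z_e$ to the nearest integer, and order the loose edges by decreasing $\phi_e$. At a vertex on a loose edge, call the first such edge the *leader*. Since $\sum_{e\ni x}z_e=1+r_x$, the triangle inequality modulo one gives
$$
\phi_{\rm leader}-\sum_{\text{other loose }e\ni x}\phi_e\le a_x .
$$
Let $c_e$ count the vertices of a loose edge $e$ at which it is not the leader. Summing over vertices gives $\sum_{e\text{ loose}}(D-2c_e)\phi_e\le\sum_{x\in\mathcal X}a_x$.

By (a), the values $c_e$ of the first $j$ loose edges sum to at most $Dj/4$. Summation by parts then gives $\sum c_e\phi_e\le(D/4)\sum\phi_e$. With (D.2), we obtain
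$$
\sum_{e\text{ loose}}\phi_e\le10\sqrt{b'\Pi}.\tag{D.3}
$$

Finally, because $\sum_xr_x=0$,
$$
D(K-\|z\|^2)=\sum_x\Big\{r_x+\sum_{e\ni x}(z_e-z_e^2)\Big\}.
$$
The summand equals $-r_x^2$ when $d_x\le1$. Since $z_e-z_e^2\le\phi_e$, at a crowded vertex it is at most $a_x+\sum_{\text{loose }e\ni x}\phi_e$. Now (D.2) and (D.3) give $K-\|z\|^2\le15\sqrt{b'\Pi}$. ∎

#### D.3 The lower bounds

For $\theta\in\mathbb R^{p'}$ with $p'\le p$, write $y(\theta)=\sum_j\theta_j/k$.

**Lemma 8.** *Let $\mathbf J$ be a linear map on $\mathbb R^{p'}$, and let $\zeta\in[0,1]$. Let $\theta^1,\dots,\theta^M$ be $M\ge2$ zero–one vectors with $k$ ones each. Suppose that*

*(a) $\|\mathbf J\theta^u\|=1$, and $\|\mathbf J(\theta^u-\theta^{u'})\|^2\ge\gamma$ for $u\ne u'$;*

*(b) $\|\mathbf J\theta\|^2\ge1-\zeta$ whenever $y(\theta)=1$ and $\theta$ has at most $s$ nonzero entries.*

*Let $\mathbf x_j=(1/k,\mathbf J_j)$, where $\mathbf J_j$ is the $j$th column. Take as design the Gram matrix of the normalized $\mathbf x_j$, padded with $p-p'$ orthonormal covariates orthogonal to them. Then $\mathcal R\ge c\min(\beta,\beta^2/\zeta)$, where $\beta=\nu\sqrt{\log M}$.*

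*Proof.* Identify each covariate with its normalized vector. Let $m$ be the projection of $(1,\mathbf 0)$ on the span of the $\mathbf x_j$. Using the padding can only decrease $U(m,\cdot)$. For a reportable $v=\sum_j\theta_j\mathbf x_j$ with $y=y(\theta)$, condition (b) and homogeneity give
$$
U(m,v)=2y-y^2-\|\mathbf J\theta\|^2\le2y-(2-\zeta)y^2\le(1+\zeta)/2 .
$$
The predictors $v_u=\frac12\sum_j\theta^u_j\mathbf x_j$ satisfy $U(m,v_u)=\|v_u\|^2=1/2$. Their mutual distances lie in $[\sqrt\gamma/2,1]$. Also $M\le S$, so $\beta\le\varepsilon_k\le1$. Apply Lemma 2 with $g=\zeta/2$. ∎

*Proof of part (iii).* Take $\gamma_0=\gamma/8$. The upper bound follows from part (i). For the lower bound, assume that $\rho>0$; the case $\rho=0$ follows by letting $\rho\downarrow0$.

Use Lemma 6 with $K=k$ and $q=\lfloor p/k\rfloor$, and take one covariate for each edge. With $\lambda=1/\rho-2$, define $\mathbf J$ by
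$$
\|\mathbf J\theta\|^2=\frac1k\Big\{\|\theta\|^2+\frac\lambda D\|\mathbf H\theta-y(\theta)\mathbf 1\|^2\Big\}.
$$
The Gram matrix of the $\mathbf x_j$ is at least $I/k$, and $\|\mathbf x_j\|^2\le(2+\lambda)/k$. So the normalized design has all eigenvalues at least $\rho$. The indicators of the perfect matchings satisfy Lemma 8(a), with $\log M\ge ck\ell$.

Let $b=s-k$, and let $\theta$ be as in Lemma 8(b). If $\lambda\ge2C_1$, Lemma 7 gives
$$
k(1-\|\mathbf J\theta\|^2)\le C_1\sqrt{b\Pi}-\lambda\Pi/2\le C_1^2b/(2\lambda)\le C\rho b .
$$
If $\lambda<2C_1$, then $\rho$ is bounded below. The inequality $\|\theta\|^2\ge k^2/(k+b)\ge k-b$ then gives the same bound. Lemma 8 with $\zeta=\min(1,C\rho b/k)$ completes the proof. ∎

*Proof of part (ii).* The upper bound is part (i). For the term $\varepsilon_k^2$, take $\Sigma=I$ and the matching indicators just used, divided by $\sqrt k$. Lemma 2 with $m=0$ and $g=1$ gives $\mathcal R\ge c\varepsilon_k^2$.

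It remains to show that $\mathcal R_0^*\ge c\varepsilon_t$ when $t\ge1$. We adapt the distance amplification of Alon et al. (1992).

*Step 1: slots.* Put $\alpha=\gamma/(8q_0)$ and
$$
K=\Big\lfloor\frac{\alpha t}{4q_0}\log\frac p{2k}\Big\rfloor .
$$
If $C_0$ is large, then $K\ge t\log(\mathrm ek/t)$ and $K\ge ct\ell$. Use Lemma 6 with this $K$ and $q=q_0$. Call the vertices of the first part *positions*.

Create $k$ *slots*. Independently assign each position to $\lceil3k/(\alpha t)\rceil$ slots, drawn uniformly with replacement. Let $I_i$ be the set of positions held by slot $i$.

A given set of $t$ slots misses a given position with probability at most $\mathrm e^{-3/\alpha}$. So the probability that some $t$ slots miss more than $\alpha K$ positions is at most
$$
\binom kt2^K\mathrm e^{-3K}\le\mathrm e^{-K}<\frac12 .
$$
A given slot holds a given position with probability at most $4/(\alpha t)$. Hence
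$$
\mathbb E\sum_iq_0^{|I_i|}\le k\exp\{4q_0K/(\alpha t)\}\le p/2 .
$$
We can therefore fix an assignment in which $\sum_iq_0^{|I_i|}\le p$ and any $t$ slots miss at most $\alpha K$ positions.

*Step 2: covariates.* Take one covariate for each pair $(i,a)$, where $a$ chooses one edge at every position in $I_i$. For an edge $e$ at a position held by slot $i$, call $\sum_{a\ni e}\theta_{i,a}$ the *marginal* of $e$ in that slot. Let $z_e(\theta)$ be its marginal in the first slot that holds its position.

Let $\mathcal Z$ be the subspace defined by three requirements:

- the coefficients in each slot sum to $y(\theta)$;
- the marginal of each edge is the same in all slots that hold its position;
- $\mathbf Hz(\theta)=y(\theta)\mathbf 1$.

For $\lambda>0$, define
$$
\|\mathbf J\theta\|^2=\|z(\theta)\|^2/K+\lambda\operatorname{dist}(\theta,\mathcal Z)^2 .
$$
A perfect matching selects one covariate in each slot. The resulting indicator $\theta^u$ lies in $\mathcal Z$, and $z(\theta^u)$ is the indicator of the matching. Thus Lemma 8(a) holds with $\log M\ge ct\ell$.

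*Step 3: no improvement.* Let $\theta\in\mathcal Z$ have $y(\theta)=1$ and at most $s=2k-t$ nonzero entries. Every slot contains a nonzero entry, so at least $t$ slots contain exactly one. At each position held by one of these slots, $z(\theta)$ has exactly one nonzero entry. Hence $z(\theta)$ has at most $K+q_0\alpha K=K+\gamma K/8$ nonzero entries. Lemma 7 with $\Pi=0$ gives
$$
\|z(\theta)\|^2\ge K.\tag{D.4}
$$

Fix $\zeta\in(0,1)$. We claim that Lemma 8(b) holds for all large $\lambda$. If not, it fails along a sequence $\lambda\to\infty$, and we may assume that the violating vectors share one support. Consider the image of the affine set $\{y(\theta)=1\}$ on that support under the linear map $\theta\mapsto(z(\theta),P_{\mathcal Z^\perp}\theta)$. This image is affine, and therefore closed. Along the sequence, $\|z(\theta)\|^2\le(1-\zeta)K$ and $P_{\mathcal Z^\perp}\theta\to0$. A limit point lies in the image and contradicts (D.4).

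Lemma 8 now applies for every $\zeta\in(0,1)$. Letting $\zeta\downarrow0$ gives $\mathcal R_0^*\ge c\nu\sqrt{t\ell}$. ∎
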